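# *A short proof that misspecified logistic regression can miss every active predictor*

Claude

*Autonomous unpublished manuscript*

Kubkowski and Mielniczuk proved that, for any uniformly continuous non-logistic response function, continuous predictors can be chosen so that the true active set and the active set of the best logistic fit share only the intercept. We give a short proof of this theorem. We fit the logistic model without the last predictor, and then supply the residual of that fit, plus independent noise, as a new predictor. This replaces the discrete construction, the continuity theorem and the smoothing step of the original argument. The proof needs no continuity of the response function and allows the projected parameter to be prescribed exactly.

**Keywords: misspecification, logistic regression, active set, Kullback-Leibler projection, residual**

*AMS Subject Classification*: Primary 62J12, Secondary 62J02

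## 1. Introduction

Let $Y$ be a binary outcome and $X=(1,X_1,\ldots,X_p)^T$ a vector of random predictors, related by

$$P(Y=1|X)=q(X^T\beta), \tag{1}$$

where $\beta=(\beta_0,\ldots,\beta_p)^T$ and $q:R\to(0,1)$ is a Borel function. Suppose that the logistic function $q_L(s)=e^s/(1+e^s)$ is used in place of $q$. The population target of maximum likelihood is then the Kullback-Leibler (KL) projection

$$\beta^*=\mathrm{argmin}_{b\in R^{p+1}}E\{\log(1+e^{X^Tb})-q(X^T\beta)X^Tb\}. \tag{2}$$

A selection procedure based on this fit aims at the second of the two active sets

$$t=\{0\}\cup\{i:\beta_i\ne0\},\qquad t^*=\{0\}\cup\{i:\beta_i^*\neq0\},$$

although it is the first that is wanted. We call $q$ *non-logistic* if

$$\text{there are no } a,b\in R \text{ such that } q(s)=q_L(as+b) \text{ for Lebesgue almost all } s. \tag{3}$$

For continuous $q$ this is the misspecification condition adopted by Kubkowski and Mielniczuk [3].

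Ruud [9] and Li and Duan [5] showed that the slopes in $\beta^*$ are a multiple of those in $\beta$ when $E(X|X^T\beta)$ is affine in $X^T\beta$, as it is for normal predictors. In that case $t^*\subseteq t$. Theorem 3.1 of [3] gives another sufficient condition for this inclusion, and the projections are studied further in [4]. In general, the target of a misspecified fit depends on the distribution of the predictors; see [1].

The central negative result of [3] is its Theorem 3.7. It states that for every uniformly continuous non-logistic $q$ there are predictors, supported on a set of non-zero Lebesgue measure, for which $t\cap t^*=\{0\}$. Its proof gives, for all $p\ge2$ and $1\le k<p$,

$$t=\{0,1,\ldots,k\},\qquad t^*=\{0,k+1,\ldots,p\}. \tag{4}$$

That proof, the only one known to us, has four steps:

1. A distribution with $p+1$ atoms is constructed, and a determinant calculation shows that it is nondegenerate ([3], Lemma 3.6).
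2. KL projections are shown to be continuous in the predictors ([3], Theorem 3.4), using uniform convergence of risks and a lemma of Hjort and Pollard [2].
3. The atoms are replaced by sufficiently concentrated normal distributions ([3], Lemma 3.5).
4. A linear change of predictors removes the truly active variables from the fitted index.

Our objective is to prove the theorem, including (4), without the first three steps. We keep the idea of the fourth. The other three are replaced by the identity $E\,r(r+\varepsilon)=Er^2$, where $r$ is the residual of a logistic fit and $\varepsilon$ is independent centred noise.

The ingredients have familiar precedents. Lemma 3.1 below is the population form of the score test for an added variable [8], and constructed variables were used to test a link function in [7]. A nonlinear function of an active predictor, perturbed by noise, serves as a spurious predictor for particular responses in Example 4.4 of [3] and, for least squares, in Example A.1 of [6]. Our observation is that choosing the residual itself makes this device work for every non-logistic $q$.

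Section 2 proves the basic facts on projections that we use. Section 3 contains the proof of the theorem, and also recovers the positive result of [3] from the same lemma. Section 4 gives two examples and Section 5 concludes.

## 2. Preliminaries

A tilde denotes removal of the intercept coordinate, so that $X=(1,\tilde X^T)^T$ and $\beta=(\beta_0,\tilde\beta^T)^T$. We call a random vector $W$ *regular* if $E\|W\|<\infty$ and $P(W^Tb=0)<1$ for all $b\ne0$. In particular, $X$ is regular whenever $\tilde X$ is integrable and has a density.

The following facts are standard (cf. [5] and Section 2 of [3]); we include the argument for completeness. Fix a random variable $\pi$ with values in $(0,1)$, and for a regular $W$ put

$$R_W(b)=E\{\log(1+e^{W^Tb})-\pi W^Tb\}.$$

The function $s\mapsto\log(1+e^s)-\pi s$ is strictly convex, and its derivative $q_L(s)-\pi$ is bounded by 1 in absolute value. Hence $R_W$ is finite and strictly convex, and it can be differentiated under the expectation. Since $\log(1+e^s)\ge\max(s,0)$, we also have

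$$R_W(b)\ge E\{\min(\pi,1-\pi)|W^Tb|\}.$$

The right-hand side is a norm in $b$, so $R_W(b)\to\infty$ as $\|b\|\to\infty$. Thus $R_W$ has a unique minimizer, which is also the unique solution of the normal equations

$$E\{W(\pi-q_L(W^Tb))\}=0. \tag{5}$$

We call this $b$ the *projection* of $\pi$ on $W$, and we call $W^Tb$ the *fitted index* and $\pi-q_L(W^Tb)$ the *residual*. The risk depends on $b$ only through $W^Tb$, so two regular vectors whose coordinates span the same linear space have the same fitted index. For $W=X$ and $\pi=q(X^T\beta)$ the projection is the vector $\beta^*$ in (2).

## 3. Main results

We first determine when additional predictors enter a fit.

LEMMA 3.1 *Let $(Z^T,V^T)^T$ be regular, and let $(\theta^T,c^T)^T$ be the projection of $\pi$ on it. Let $\alpha$ be the projection of $\pi$ on $Z$ alone, with residual $r=\pi-q_L(Z^T\alpha)$. Then $c=0$ if and only if $E(rV)=0$, and in that case $\theta=\alpha$.*

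*Proof.* The equations (5) corresponding to $Z$ hold at a vector $(b^T,0^T)^T$ exactly when $b=\alpha$. At that vector the equations corresponding to $V$ read $E(rV)=0$. ■

### 3.1. *Disjoint active sets*

The next result contains Theorem 3.7 of [3].

THEOREM 3.2 *Let $p\ge2$ and let $q$ be non-logistic. Let $\beta,\gamma\in R^{p+1}$ satisfy $\tilde\beta\ne0$, $\beta_p=0$ and $\gamma_p\ne0$. Then there is a random vector $\tilde X$, with an everywhere positive density on $R^p$ and finite moments of all orders, for which $\beta^*=\gamma$.*

*In particular, for any $1\le k<p$ the choice $\beta_i=I\{i\le k\}$, $\gamma_i=I\{i>k\}$ gives (4), and hence $t\cap t^*=\{0\}$.*

*Proof.* Take independent standard normal variables $X_1,\ldots,X_{p-1},\varepsilon$ and put

$$Z=(1,X_1,\ldots,X_{p-1})^T,\qquad S=\beta_0+\sum_{i=1}^{p-1}\beta_iX_i,\qquad \pi=q(S).$$

Let $r=\pi-q_L(Z^T\alpha)$ be the residual of the projection of $\pi$ on $Z$. Then $Er^2>0$. Otherwise $q_L^{-1}(q(S))=Z^T\alpha$ a.s., and conditioning on $S$ gives $q_L^{-1}(q(S))=aS+b$ a.s. for some $a,b$, by joint normality. This contradicts (3), as $S$ has a positive density.

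Now put

$$V=r+\varepsilon.$$

Since $r$ is a bounded function of $Z$, the vector $(X_1,\ldots,X_{p-1},V)$ has a positive density and finite moments of all orders. Moreover,

$$E(rV)=Er^2>0. \tag{6}$$

By Lemma 3.1, the fitted index $Z^T\theta+cV$ of $\pi$ on $(Z^T,V)^T$ has $c\ne0$. Define $X_p$ by

$$\gamma_0+\gamma_1X_1+\cdots+\gamma_pX_p=Z^T\theta+cV. \tag{7}$$

As $c$ and $\gamma_p$ are non-zero, $\tilde X$ is an invertible affine image of $(X_1,\ldots,X_{p-1},V)$. It therefore has a positive density and finite moments, and the fitted index is unchanged. By (7) this index is $X^T\gamma$. Finally, $\pi=q(X^T\beta)$ because $\beta_p=0$. Hence $\beta^*=\gamma$. ■

*Remark* 3.3 Condition (3) cannot be dropped. If $q(s)=q_L(as+b)$ almost everywhere and $\tilde X$ is integrable with a density, then (5) gives $\tilde\beta^*=a\tilde\beta$, so $\beta_p=0$ forces $\beta_p^*=0$. Thus Theorem 3.2 covers exactly those response functions for which its conclusion can hold.

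A change of coordinates gives the other possible relations between the active sets, such as strict inclusion in either direction. Section 4 of [3] exhibits these for selected response functions.

COROLLARY 3.4 *For non-logistic $q$, the conclusion $\beta^*=\gamma$ of Theorem 3.2 can be attained whenever $\tilde\beta$ and $\tilde\gamma$ are linearly independent. In particular, any two distinct non-empty subsets of $\{1,\ldots,p\}$ occur as $t\setminus\{0\}$ and $t^*\setminus\{0\}$.*

*Proof.* Choose an invertible matrix $M$ with $M\tilde\beta=e_1$ and $M\tilde\gamma=e_p$, where $e_i$ are the coordinate vectors. Let $\tilde W$ be given by Theorem 3.2 for the true parameter $(\beta_0,e_1^T)^T$ and the projection $(\gamma_0,e_p^T)^T$. Put $\tilde X=M^T\tilde W$. Then $X^T\beta=\beta_0+W_1$ is the true index and $X^T\gamma=\gamma_0+W_p$ is the fitted index. The last assertion follows because the indicator vectors of two distinct non-empty sets are linearly independent. ■

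### 3.2. *Inactive predictors with linear regressions*

The other implication of Lemma 3.1 gives the positive result of [3]. The conditioning argument used here is standard (cf. [5], [9]), and we claim no novelty for it.

PROPOSITION 3.5 *Let $X=(Z^T,V^T)^T$ be regular, where $Z=(1,X_1,\ldots,X_k)^T$, and let $\beta_{k+1}=\cdots=\beta_p=0$. If $E(V|Z)=BZ$ for some matrix $B$, then $\beta^*=(\alpha^T,0^T)^T$, where $\alpha$ is the projection of $q(X^T\beta)$ on $Z$.*

*Proof.* The residual $r$ of the projection on $Z$ is a bounded function of $Z$. Hence $E(rV)=BE(rZ)=0$ by (5), and Lemma 3.1 applies. ■

Theorem 3.1 of [3] assumes that $V-A\tilde Z$ is independent of $\tilde Z$ for some matrix $A$. Then $E(V|Z)=E(V-A\tilde Z)+A\tilde Z$, so it is a special case. Regularity is implicit there: integrability is needed for the normal equations, and the assumed uniqueness of $\beta^*$ excludes $X^Tb=0$ a.s. for $b\neq0$.

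## 4. Examples

*Example* 4.1 *Two predictors.* Let $\beta=(0,1,0)^T$ and $\gamma=(0,0,1)^T$. With $\alpha$, $\theta$ and $c$ as in the proof of Theorem 3.2, the construction reads

$$X_2=\theta_0+\theta_1X_1+c\{q(X_1)-q_L(\alpha_0+\alpha_1X_1)+\varepsilon\}.$$

The true success probability is $q(X_1)$, while the best logistic fit on both predictors is $q_L(X_2)$. This applies to the probit response. It also applies to the threshold response $q(s)=\frac14+\frac12I\{s>0\}$, which is discontinuous and so is not covered by Theorem 3.7 of [3].

*Example* 4.2 *Nearly normal predictors.* The proof of Theorem 3.2 works equally with $V=\delta r+\varepsilon$ for any $\delta>0$, since (6) becomes $E(rV)=\delta Er^2>0$. Given $Z$, the variable $V$ has distribution $\mathcal N(\delta r,1)$. The KL divergence of the law of $(X_1,\ldots,X_{p-1},V)$ from $\mathcal N(0,I_p)$ is therefore

$$\delta^2Er^2/2\le\delta^2/2.$$

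Invertible affine maps preserve this divergence. Hence (4) can hold for predictors arbitrarily close in KL divergence to some nondegenerate normal law, although exact normality gives $t^*\subseteq t$. That normal law depends on $\delta$, and we assert no bound on the condition number of its covariance matrix. The amplification of misspecification bias by collinearity is discussed in [10].

## 5. Conclusion

An additional predictor enters a logistic fit exactly when it is correlated with the current residual. In our construction a non-logistic response leaves a non-zero residual, so a noisy copy of it enters the fit although it carries no additional information about $Y$. One affine substitution then gives the projection the prescribed value. This proves the theorem of Kubkowski and Mielniczuk on disjoint active sets, for all non-logistic Borel response functions, using only the existence and uniqueness of a solution to the normal equations.
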